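# Optimal Error Exponents of Classification with Unlabeled Sequences for Sources with Multiple Subclasses

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Gutman's classification problem, ignorance of the sources lowers the error exponent for every finite ratio $\gamma$ of training length to test length. We determine how much of this loss remains when the classifier also sees $M$ unlabeled sequences from the same sources. The alphabet is finite, and there is a fixed, known number of memoryless subclasses with distinct, strictly positive distributions. Each subclass supplies one labeled sequence and has a positive, unknown frequency among the unlabeled ones. For test length $n$, we assume $\log(M+1)=o(\sqrt n)$. We find the first- and second-order maximum type-I error exponents, for fixed and for growing $M$, and one classifier that attains them. When $M\to\infty$, the Jensen–Shannon divergence gives way to a shortest-cycle formula. If $\gamma\ge1$ and $M/n\to\infty$, the classifier attains the entire trade-off of error exponents for *known* sources. The threshold $\gamma=1$ cannot be lowered. Under the same two conditions, a second classifier attains the known-source Chernoff exponent for any number of classes. Here the subclasses may be general mixtures, provided that their supports are disjoint, connected and interior to the simplex.

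**Keywords:** classification; error exponent; multiple subclasses; unlabeled sequences; mixed source

## 1. Introduction

### 1.1. Background

A classifier must decide which of two unknown sources produced a test sequence of length $n$, given training sequences of length $\gamma n$. Following Ziv [1], Gutman [2] found the optimal classifier when the type-I error must be exponentially small for all sources. Zhou, Tan and Motani [3] obtained its second-order behavior. The optimal exponent is a generalized Jensen–Shannon divergence. It is strictly smaller than the Kullback–Leibler divergence available for known sources, and at $\gamma=1$ it never exceeds $2\log2$.

Kuramata and Yagi [4] let each class consist of several subclasses, with one training sequence per subclass. They showed that the exponent is governed by the nearest subclass in Jensen–Shannon divergence. Thus the loss persists relative to the exponent of Han and Nomura [5] for known mixed sources.

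These results concern one test sequence in isolation. A trained classifier is normally applied to many sequences, and each of them carries information about the subclasses even though its label is hidden. We ask how much of the loss such sequences can remove, and how much labeled data remains necessary.

### 1.2. Contributions

We add $M$ unlabeled sequences to the model of [4]. Under the assumptions in the abstract, we prove the following.

- One classifier is optimal up to $O(\log(n+M))$ in the logarithm of the type-I error (Theorem 1).
- We give the first-order exponent in single-letter form (Theorem 2). If $M\to\infty$, however slowly, it is determined by shortest cycles in a graph on the subclasses. For $\gamma\ge1$ and vanishing type-II error, it equals the known-source exponent. No fixed $M$ achieves this, and no $\gamma<1$ achieves it for all sources (Corollary 2).
- We give the second-order exponent when $M$ is fixed, and when $M\to\infty$ and $M/\sqrt n$ has a limit (Theorem 3). The case $M=0$ settles, for distinct and strictly positive distributions, the second-order problem left open in [4, Section 6].
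- If $\gamma\ge1$ and $M/n\to\infty$, the same classifier attains the known-source type-II exponent at every positive type-I exponent (Theorem 4).

Two further results concern the total error probability with any number of classes. Theorem 5 treats general mixtures with disjoint, connected, interior supports. When $M/n\to\infty$, it achieves the exponent $\min\{C,2\gamma B\}$, where $C$ and $B$ are the smallest Chernoff and Bhattacharyya distances between classes. This is the known-source optimum $C$ when $\gamma\ge1$. Theorem 6 treats the idealized case in which the subclass laws are known but their labels are not. For equally likely subclasses with arbitrary laws, one labeled sample per subclass gives at most four times the Bayes error.

### 1.3. Related Work

The closest work is that of Castelli and Cover [6,7]. They introduced the view that unlabeled data identify the components of a mixture, while labeled data attach names to them. For two components, they showed that labeled samples reduce the excess risk at a Bhattacharyya rate. Dan et al. [8] treated many components as a problem of learning a permutation, and Rigollet [9] analyzed connected clusters. In these works the test sample is fixed, so the Bayes error is a constant. Here the benchmark is exponentially small, and mistakes in learning the components must be controlled on that scale. In Theorems 1–4, the type-I guarantee must also hold uniformly over all sources, including those whose subclasses cannot be separated.

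Unnikrishnan [10] used minimum-weight matchings to assign sequences to sources; see [11] for recent developments. There the sequences come from distinct sources, so they cannot be pooled to learn a distribution. Other ways of improving on Gutman's exponent are to assume that one source is known [12] or to sample sequentially [13].

The proof of Theorem 1 uses Shtarkov's normalization of the maximum likelihood [14]. Theorem 6 is in the spirit of the factor-two bounds in [6,15].

### 1.4. Organization

Section 2 sets up the problem. Section 3 contains the classifier and its exponents. Section 4 deals with general mixtures and several classes. Section 5 evaluates two examples, and Section 6 lists the remaining questions. Longer proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Notation

The alphabet $\mathcal X$ has $d$ letters, and $\mathcal P(\mathcal X)$ is its probability simplex with the $\ell_1$ distance. Logarithms are natural. The type of a sequence $x$ is $q_x$, and $R(x)$ is its probability under the memoryless source $R$. We write $O_p$ and $o_p$ for orders in probability.

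We use Pinsker's inequality and three standard facts [16]. There are at most $(n+1)^d$ types of length $n$. The type $q$ has probability at most $e^{-nD(q\|R)}$ under $R$. Finally, $R(x)=q_x(x)e^{-nD(q_x\|R)}$.

If distributions $A_h$ have positive weights $g_h$ and weighted mean $\bar A$, then

$$\sum_h g_hD(A_h\|R)=\sum_h g_hD(A_h\|\bar A)+\Big(\sum_hg_h\Big)D(\bar A\|R).\tag{1}$$

The left side is therefore minimized only at $R=\bar A$. The generalized Jensen–Shannon divergence is

$$\mathrm{GJS}(A,A',\gamma):=\min_R\{\gamma D(A\|R)+D(A'\|R)\}.$$

### 2.2. Source with Multiple Subclasses

Classes 1 and 2 have disjoint, nonempty, finite sets of subclasses $\mathcal S$ and $\mathcal U$. Put $\mathcal A=\mathcal S\cup\mathcal U$ and $k=|\mathcal A|$. Subclass $a$ is a memoryless source with unknown distribution $P_a$, and $P=(P_a)_{a\in\mathcal A}$. The two classes have laws

$$\sum_{i\in\mathcal S}v(i)P_i(x)\qquad\text{and}\qquad\sum_{j\in\mathcal U}w(j)P_j(x),$$

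where $v$ and $w$ are fixed positive weights.

### 2.3. System Model

The classifier observes three independent objects, $z=(x,t,y)$:

1. the test sequence $x\in\mathcal X^n$;
2. labeled sequences $t_a\in\mathcal X^N$, one from each subclass, where $N=\lceil\gamma n\rceil$ and $\gamma>0$;
3. unlabeled sequences $y_1,\dots,y_M\in\mathcal X^n$.

The hidden subclasses $\sigma=(\sigma_1,\dots,\sigma_M)$ of the unlabeled sequences are drawn independently from an unknown distribution $\mu$ on $\mathcal A$. Thus $y$ has law

$$W_{P,\mu}(y):=\prod_{m=1}^M\sum_{a}\mu_aP_a(y_m).$$

If $x$ comes from subclass $a$, the data have law

$$\mathbb P_{a,P,\mu}(z)=P_a(x)\prod_bP_b(t_b)\,W_{P,\mu}(y).$$

We call $(P,\mu)$ *regular* if the $P_a$ are distinct and strictly positive and every $\mu_a$ is positive. The model of [4] is the case $M=0$.

### 2.4. Maximum Error Exponent

A classifier $\phi$ chooses class 2 with probability $\phi(z)$. Its error probabilities are

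$$\beta_1(\phi|P,\mu)=\sum_{i\in\mathcal S}v(i)\,\mathbb E_{i,P,\mu}[\phi],\qquad \beta_2(\phi|P,\mu)=\sum_{j\in\mathcal U}w(j)\,\mathbb E_{j,P,\mu}[1-\phi].$$

It has *level* $\tau$ if $\beta_1(\phi|\tilde P,\tilde\mu)\le e^{-\tau}$ for every $(\tilde P,\tilde\mu)$, regular or not. Fix the true pair $(P,\mu)$ and $\epsilon\in[0,1)$.

**Definition 1.** The first-order maximum error exponent $\hat\lambda(\epsilon)$ is the supremum of the $\lambda$ for which some classifiers $\phi_n$ have level $n\lambda$ for all large $n$ and satisfy $\limsup_n\beta_2(\phi_n|P,\mu)\le\epsilon$.

**Definition 2.** The second-order maximum error exponent $\hat r(\epsilon,\lambda)$ is the supremum of the $r\in\mathbb R$ for which the same holds with level $n\lambda+\sqrt n\,r$. We set $\sup\emptyset=-\infty$.

## 3. Main Result

### 3.1. A Test to Achieve Maximum Error Exponent

The quantity

$$\Delta_y(\tilde P):=\log\frac{\max_{P',\mu'}W_{P',\mu'}(y)}{\max_{\tilde\mu}W_{\tilde P,\tilde\mu}(y)}\ge0$$

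measures how poorly a candidate $\tilde P$ fits the unlabeled data. Our statistic is

$$G(z):=\min_{i\in\mathcal S}\min_{\tilde P}\Big\{nD(q_x\|\tilde P_i)+N\sum_{a}D(q_{t_a}\|\tilde P_a)+\Delta_y(\tilde P)\Big\}.\tag{2}$$

For $M=0$, it is $n\min_i\mathrm{GJS}(q_{t_i},q_x,N/n)$, the statistic of [4]. Put

$$K:=(n+1)^d(N+1)^{kd}(nM+1)^{kd},\qquad c_v:=\sum_{i\in\mathcal S}\frac1{v(i)},$$

and write $\mathbb P_2=\sum_jw(j)\mathbb P_{j,P,\mu}$.

**Theorem 1.** *For all $n$, $M$ and $\tau$, the classifier $\phi^*=\mathbf 1\{G\ge\tau+\log K\}$ has level $\tau$. Conversely, every classifier $\phi$ of level $\tau$ satisfies, for every $(P,\mu)$,*

$$\beta_2(\phi|P,\mu)\ge\mathbb P_2\{G<\tau-\log(c_vKn)\}-\frac1n.\tag{3}$$

**Proof.** We have $G=\log(F/F_1)$, where

$$F(z)=q_x(x)\prod_aq_{t_a}(t_a)\max_{P',\mu'}W_{P',\mu'}(y),\qquad F_1(z)=\max_{i\in\mathcal S,\tilde P,\tilde\mu}\mathbb P_{i,\tilde P,\tilde\mu}(z).$$

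Here $F$ is the maximum likelihood in an enlarged model, in which $x$, each $t_a$, and $y$ have separate parameters.

In both models, the joint probability of $(z,\sigma)$ depends only on the types of $x$ and the $t_a$, and on the pooled letter counts of the unlabeled sequences with each hidden label. This statistic takes at most $K$ values. Choosing a maximizing parameter for each value gives a set of at most $K$ parameters that contains a maximizer for every $(z,\sigma)$. Bounding the maximum by the sum over this set, and then summing over $\sigma$, gives

$$\sum_zF(z)\le K,\qquad F_1(z)\le\sum_{i\in\mathcal S}\ \sum_{(\tilde P,\tilde\mu)\in\mathcal T_i}\mathbb P_{i,\tilde P,\tilde\mu}(z),\tag{4}$$

where $|\mathcal T_i|\le K$.

*Achievability part.* For any $i\in\mathcal S$ and any $(\tilde P,\tilde\mu)$,

$$\mathbb E_{i,\tilde P,\tilde\mu}[\phi^*]\le\sum_z\phi^*F_1\le\frac{e^{-\tau}}K\sum_zF\le e^{-\tau}.$$

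*Converse part.* If $\phi$ has level $\tau$, then (4) gives $\sum_z\phi F_1\le c_vKe^{-\tau}$. Since $\mathbb P_2\le F$, for any $\tau'$ we have

$$\sum_z\mathbb P_2(z)\phi(z)\mathbf 1\{G<\tau'\}\le e^{\tau'}\sum_z\phi F_1\le c_vKe^{\tau'-\tau}.$$

Taking $\tau'=\tau-\log(c_vKn)$ proves (3). ∎

For the rest of Section 3, $(P,\mu)$ is regular and $M=M_n$ satisfies $\log(M+1)=o(\sqrt n)$. Hence $\log K=o(\sqrt n)$.

**Corollary 1.** *If $G/n$ converges in law to $\xi$ under $\mathbb P_2$, then $\hat\lambda(\epsilon)=\sup\{\lambda:\Pr(\xi<\lambda)\le\epsilon\}$. If $(G-n\lambda)/\sqrt n$ converges in law to $\xi'\in[-\infty,\infty]$, then $\hat r(\epsilon,\lambda)=\sup\{r:\Pr(\xi'<r)\le\epsilon\}$. Every value below these suprema is achieved by $\phi^*$.*

**Proof.** If $\lambda$ is below the first supremum, the portmanteau theorem gives $\limsup\beta_2(\phi^*)\le\Pr(\xi\le\lambda)\le\epsilon$. If $\lambda$ is achievable, then (3) and the same theorem give $\Pr(\xi<\lambda)\le\epsilon$. The second-order argument is identical. ∎

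### 3.2. First-Order Maximum Error Exponent

For fixed $M$, $j\in\mathcal U$ and $\sigma\in\mathcal A^M$, define

$$\Lambda_j(\sigma):=\min_{i\in\mathcal S,\ \tilde\sigma\in\mathcal A^M}\ \min_{\tilde P}\Big\{D(P_j\|\tilde P_i)+\gamma\sum_aD(P_a\|\tilde P_a)+\sum_mD(P_{\sigma_m}\|\tilde P_{\tilde\sigma_m})\Big\}.\tag{5}$$

By (1), the optimal $\tilde P_a$ is the weighted mean of the distributions compared with it.

For growing $M$, consider the complete directed graph on $\mathcal A$ in which the edge $a\to b$ has length $D(P_a\|P_b)$. Let $\operatorname{dist}(a,b)$ be the length of a shortest path. For $b,j\in\mathcal U$, define

$$L_b:=\min_{i\in\mathcal S}\{D(P_i\|P_b)+\operatorname{dist}(b,i)\},$$

$$\Lambda_j:=\min\Big\{\min_{i\in\mathcal S}D(P_j\|P_i),\ \min_{b\in\mathcal U}\big[D(P_j\|P_b)+\gamma L_b\big]\Big\}.\tag{6}$$

Thus $L_b$ is the length of a shortest cycle that enters $b$ from class 1.

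**Theorem 2.** *Let $J\sim w$ be independent of $\sigma$. Put $\Lambda=\Lambda_J(\sigma)$ if $M$ is fixed, and $\Lambda=\Lambda_J$ if $M\to\infty$. In both cases,*

$$\hat\lambda(\epsilon)=\sup\{\lambda:\Pr(\Lambda<\lambda)\le\epsilon\}.\tag{7}$$

**Proof.** See Section 3.3. ∎

**Remark 1.** For $M=0$, (5) equals $\min_i\mathrm{GJS}(P_i,P_j,\gamma)$, and (7) is the formula of [4, Theorem 2]. Keeping only the first term of (6) gives the known-source formula of [5]. The second term of (6) is the cost of attaching a class-1 label to the distribution $P_b$. The labeled sequences of class 2, which play no role when $M=0$, enter through the return path from $b$.

Let $D_{\min}=\min_{i\in\mathcal S,j\in\mathcal U}D(P_j\|P_i)$. This is the known-source exponent at $\epsilon=0$.

**Corollary 2.**

*(i) If $M\to\infty$ and $\gamma\ge1$, then $\hat\lambda(0)=D_{\min}$. If also $|\mathcal U|=1$, then $\hat\lambda(\epsilon)=D_{\min}$ for all $\epsilon$.*

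*(ii) If $M\to\infty$, $\mathcal S=\{1\}$ and $\mathcal U=\{2\}$, then*

$$\hat\lambda(\epsilon)=\min\big\{D(P_2\|P_1),\ \gamma[D(P_1\|P_2)+D(P_2\|P_1)]\big\}.$$

*For each $\gamma<1$, this is less than $D_{\min}$ for some regular pair.*

*(iii) If $M$ is fixed, then $\hat\lambda(0)<D_{\min}$ for every $\gamma$.*

**Proof.** Every path from $\mathcal U$ to $\mathcal S$ contains an edge from $\mathcal U$ to $\mathcal S$. Hence $L_b>D_{\min}$, which proves (i).

The formula in (ii) is a case of (6). For the last claim, take $P_2=\mathrm{Bern}(1/2)$ and $P_1=\mathrm{Bern}(p)$ with $p\to0$. Then $D(P_2\|P_1)\to\infty$, while $D(P_1\|P_2)\le\log2$.

For (iii), let $(i,j)$ attain $D_{\min}$. In (5), the choice $\tilde\sigma=\sigma$, $\tilde P=P$ costs $D_{\min}$. By (1), replacing $\tilde P_i$ with the weighted mean lowers the cost strictly. ∎

### 3.3. Proof of Theorem 2

By Corollary 1, both directions follow once we find the limit of $G/n$. We condition on the test subclass $J=j$ and write $Q(y)=\prod_mq_{y_m}(y_m)$.

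#### 3.3.1. Fixed Number of Unlabeled Sequences

Condition also on $\sigma$. We have $W_{P',\mu'}(y)\le Q(y)$ for all parameters. Since $nD(q_{y_m}\|P_{\sigma_m})=O_p(1)$, the true parameters give $W_{P,\mu}(y)\ge Q(y)e^{-O_p(1)}$. Moreover,

$$k^{-M}\max_{\tilde\sigma}\prod_m\tilde P_{\tilde\sigma_m}(y_m)\le\max_{\tilde\mu}W_{\tilde P,\tilde\mu}(y)\le\max_{\tilde\sigma}\prod_m\tilde P_{\tilde\sigma_m}(y_m).$$

Therefore $G=\min_eH_e+O_p(1)$, where $e=(i,\tilde\sigma)$ and

$$H_e=\min_{\tilde P}\Big\{nD(q_x\|\tilde P_i)+N\sum_aD(q_{t_a}\|\tilde P_a)+n\sum_mD(q_{y_m}\|\tilde P_{\tilde\sigma_m})\Big\}.\tag{8}$$

By (1), $H_e/n$ is a smooth function of the types and of $N/n$ near their limits. Hence $G/n\to\Lambda_j(\sigma)$ in probability.

#### 3.3.2. Growing Number of Unlabeled Sequences

Let $M_a$ be the number of unlabeled sequences with hidden label $a$, and let $\hat P_a$ be their pooled type. For a permutation $\pi$ of $\mathcal A$, put

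$$\mathcal N_\pi=\{\tilde P:\|\tilde P_a-P_{\pi(a)}\|\le\delta\text{ for all }a\}.$$

The next lemma shows that the unlabeled data rule out every candidate except those near a relabeling of $P$.

**Lemma 1.** *Let $M\to\infty$. For every sufficiently small $\delta>0$, there is $c>0$ such that the following hold.*

*(i) For large $n$, with probability at least $1-e^{-cM}$, we have $\Delta_y(\tilde P)\ge cnM$ for all $\tilde P\notin\bigcup_\pi\mathcal N_\pi$.*

*(ii) With probability tending to one, for all $\pi$ and all $\tilde P\in\mathcal N_\pi$,*

$$\Big|\Delta_y(\tilde P)-n\sum_aM_{\pi(a)}D(\hat P_{\pi(a)}\|\tilde P_a)\Big|\le1.$$

**Proof.** See Appendix A. ∎

The choice $\tilde P=\hat P$ shows that $G=O_p(n)$. Since $M\to\infty$, part (i) lets us restrict (2) to $\bigcup_\pi\mathcal N_\pi$ with probability tending to one. Part (ii) then gives $G=\min_eH_e+O_p(1)$, where now $e=(i,\pi)$ and

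$$H_e=\min_{\tilde P}\Big\{nD(q_x\|\tilde P_i)+N\sum_aD(q_{t_a}\|\tilde P_a)+n\sum_aM_{\pi(a)}D(\hat P_{\pi(a)}\|\tilde P_a)\Big\}.$$

We dropped the constraint $\tilde P\in\mathcal N_\pi$ because the unconstrained minimizer satisfies it with probability tending to one. Indeed, by (1) this minimizer is

$$\tilde P_a=\hat P_{\pi(a)}+\frac{u_a}{M_{\pi(a)}+g_a},$$

where

$$g_a=\tfrac Nn+\mathbf 1\{a=i\},\qquad u_a=\tfrac Nn(q_{t_a}-\hat P_{\pi(a)})+\mathbf 1\{a=i\}(q_x-\hat P_{\pi(a)}).$$

Applying (1) with $R=\hat P_{\pi(a)}$ yields

$$H_e=nD(q_x\|\hat P_{\pi(i)})+N\sum_aD(q_{t_a}\|\hat P_{\pi(a)})-n\sum_a(M_{\pi(a)}+g_a)D(\tilde P_a\|\hat P_{\pi(a)}).$$

Expand the last divergence to second order. Since $M_a/M\to\mu_a$ in probability and $\|\hat P_a-P_a\|=O_p((nM)^{-1/2})$, we obtain

$$H_e=nD(q_x\|P_{\pi(i)})+N\sum_aD(q_{t_a}\|P_{\pi(a)})-\frac nM\big(\chi_e+o_p(1)\big)+o_p(\sqrt n),\tag{9}$$

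where

$$\chi_e:=\sum_a\sum_{\alpha\in\mathcal X}\frac{\big[\gamma(P_a-P_{\pi(a)})(\alpha)+\mathbf 1\{a=i\}(P_j-P_{\pi(a)})(\alpha)\big]^2}{2\mu_{\pi(a)}P_{\pi(a)}(\alpha)}.\tag{10}$$

Consequently, $G/n$ converges in probability to

$$\min_{i\in\mathcal S,\ \pi}\Big\{D(P_j\|P_{\pi(i)})+\gamma\sum_aD(P_a\|P_{\pi(a)})\Big\}.\tag{11}$$

It remains to identify (11). Put $b=\pi(i)$. If $b\in\mathcal S$, the cheapest choice is $i=b$ with $\pi$ the identity. If $b\in\mathcal U$, the cycle of $\pi$ through $i$ consists of the edge $i\to b$ and a path from $b$ to $i$. It is cheapest to take a shortest simple path and fix all other points. Hence (11) equals $\Lambda_j$. ∎

### 3.4. Second-Order Maximum Error Exponent

Call each index $e$ of Section 3.3 an *explanation* of the data. Let $h$ range over the sequences that contribute to its cost: $x$ and the $t_a$, and also the $y_m$ when $M$ is fixed. Sequence $h$ has true distribution $A_h$ and relative length $g_h\in\{1,\gamma\}$. In (5) or (11), explanation $e$ compares it with a distribution $\tilde A_h^e$, at total cost $\sum_hg_hD(A_h\|\tilde A_h^e)$.

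Given $J$, and also $\sigma$ when $M$ is fixed, let $\mathcal E^*$ be the set of explanations of minimum cost. Let $(Z_e)$ be a centered Gaussian vector with

$$\operatorname{Cov}(Z_e,Z_f)=\sum_hg_h\operatorname{Cov}_{A_h}\Big[\log\frac{A_h}{\tilde A_h^e},\ \log\frac{A_h}{\tilde A_h^f}\Big].\tag{12}$$

**Theorem 3.** *If $M$ is fixed, put $Z^*=\min_{e\in\mathcal E^*}Z_e$. If $M\to\infty$ and $M/\sqrt n\to\kappa\in[0,\infty]$, put $Z^*=\min_{e\in\mathcal E^*}(Z_e-\chi_e/\kappa)$, which is $-\infty$ for $\kappa=0$. In both cases,*

$$\hat r(\epsilon,\lambda)=\sup\{r:\Pr(\Lambda<\lambda)+\Pr(\Lambda=\lambda,\ Z^*<r)\le\epsilon\}.$$

**Proof.** See Appendix B. ∎

**Remark 2.** For $M=0$ and $|\mathcal S|=1$, this is [4, Theorem 3]. For $M=0$ and $|\mathcal S|>1$, several subclasses may be equally close to $P_j$. The empirically nearest one then need not stabilize, and a minimum of correlated Gaussian variables replaces the single Gaussian.

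**Remark 3.** Let $\mathcal S=\{1\}$, $\mathcal U=\{2\}$, $\gamma\ge1$ and $0<\epsilon<1$. For growing $M$, Theorem 3 gives

$$\hat r\big(\epsilon,D(P_2\|P_1)\big)=\sqrt{\operatorname{Var}_{P_2}[\log(P_2/P_1)]}\ \Phi^{-1}(\epsilon)-\frac{\chi^2(P_2\|P_1)}{2\kappa\mu_1},$$

where $\Phi$ is the standard normal distribution function and $\chi^2$ is the chi-square divergence. The first term is Strassen's term for known sources [17]. It is attained exactly when $\kappa=\infty$.

### 3.5. Trade-Off between the Two Error Exponents

Hoeffding's theorem [18] concerns known, strictly positive distributions $A$ and $A'$, and $\lambda>0$. It states that, among tests with error $O(e^{-n\lambda})$ under $A$, the largest error exponent under $A'$ is $\min\{D(q\|A'):D(q\|A)\le\lambda\}$. Apply it to each pair of subclasses. It follows that even a classifier that knows $P$ cannot combine $\beta_1\le e^{-n\lambda}$ with a type-II exponent above

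$$E(\lambda):=\min_{i\in\mathcal S,\,j\in\mathcal U}\ \min_{q:\,D(q\|P_i)\le\lambda}D(q\|P_j).$$

**Theorem 4.** *Let $\gamma\ge1$, $M/n\to\infty$ and $\lambda>0$. For every regular $(P,\mu)$, the classifier $\phi^*$ of level $n\lambda$ satisfies*

$$\lim_{n\to\infty}-\frac1n\log\beta_2(\phi^*|P,\mu)=E(\lambda).$$

**Proof.** Only achievability remains. Let $p$ be the smallest entry of the $P_a$, and fix a small $\delta$. The event in Lemma 1(i) fails with probability at most $e^{-cM}$, which is negligible because $M/n\to\infty$.

Suppose that this event holds and $\phi^*$ chooses class 1. Then $G<n\lambda+\log K$, so for large $n$ the minimum in (2) is attained at some $i$ and some $\tilde P\in\mathcal N_\pi$. All terms of (2) are nonnegative and $N\ge n$. Hence each of $D(q_x\|\tilde P_i)$ and $D(q_{t_a}\|\tilde P_a)$ is at most $\lambda+o(1)$. Since $\tilde P_a\le(1+\delta/p)P_{\pi(a)}$, replacing $\tilde P_a$ with $P_{\pi(a)}$ increases each divergence by at most $\delta/p$.

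If $\pi(i)\in\mathcal S$, consider the sequence $x$. Otherwise, since $\pi$ is a bijection, some $a\in\mathcal U$ has $\pi(a)\in\mathcal S$, and we consider $t_a$. In either case, a class-2 sequence of length at least $n$ has a type $q$ with $D(q\|P_{i'})\le\lambda+2\delta/p$ for some $i'\in\mathcal S$. This has probability at most

$$(|\mathcal U|+1)(N+1)^de^{-nE(\lambda+2\delta/p)}.$$

By compactness, $E$ is right-continuous. Letting $\delta\to0$ completes the proof. ∎

The condition $\gamma\ge1$ cannot be weakened. For the sources of Corollary 2(ii), take $\lambda$ strictly between $\hat\lambda(\epsilon)$ and $D_{\min}$. Then $E(\lambda)>0$, but the type-II error cannot even tend to zero.

## 4. Generalization to General Mixtures and Multiple Classes

Let a known map $\operatorname{cl}$ assign the $k$ subclasses to two or more classes. The test subclass has a positive prior. We now study the total probability $P_{\rm e}$ of choosing the wrong class, with no level constraint and no rejection option.

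### 4.1. Subclasses with General Mixture

Let subclass $a$ have law $\int\theta(\cdot)\,d\nu_a(\theta)$, where $\nu_a$ is an unknown probability measure on $\mathcal P(\mathcal X)$. Every sequence draws its own $\theta$. We assume that the supports $\Theta_a$ of the $\nu_a$ are connected, pairwise disjoint and contained in the interior of the simplex. Point masses are a special case. The frequencies $\mu_a$ are positive, and the unlabeled sequences may have any common length $\ell=\ell_n\to\infty$.

The Chernoff and Bhattacharyya distances are

$$C(\theta,\theta')=\max_{0\le\rho\le1}\Big(-\log\sum_\alpha\theta(\alpha)^\rho\theta'(\alpha)^{1-\rho}\Big)=\min_q\max\{D(q\|\theta),D(q\|\theta')\},$$

$$B(\theta,\theta')=-\log\sum_\alpha\sqrt{\theta(\alpha)\theta'(\alpha)}=\min_q\tfrac12\{D(q\|\theta)+D(q\|\theta')\}.$$

Let $C$ and $B$ be their minima over $\theta\in\Theta_a$ and $\theta'\in\Theta_b$ with $\operatorname{cl}(a)\ne\operatorname{cl}(b)$. The function of $\rho$ above is concave and nonnegative, so $C\le2B$.

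**Theorem 5.** *Let $M/n\to\infty$.*

*(i) There is a sequence of classifiers, independent of the source, such that every source as above satisfies*

$$\liminf_{n\to\infty}-\frac1n\log P_{\rm e}\ge\min\{C,2\gamma B\}.$$

*(ii) No classifiers have an exponent above $C$, even if they know the source. Hence those in (i) are optimal for every such source when $\gamma\ge1$.*

*(iii) Suppose that each class has one subclass. Exchange the mixing measures and frequencies of two subclasses that attain $B$, which leaves $C$ and $B$ unchanged. For any classifiers, the larger of the error probabilities for the two sources has exponent at most $\min\{C,2\gamma B\}$.*

**Proof.** See Appendix C. ∎

**Remark 4.** For $\mathrm{Bern}(p)$ and $\mathrm{Bern}(1/2)$, both $C$ and $2B$ tend to $\log2$ as $p\to0$. By (iii), no $\gamma<1$ permits the exponent $C$ for all sources.

### 4.2. Arbitrary Subclass Laws

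The role of equal training and test lengths does not depend on the method of types. Let $P_1,\dots,P_k$ be arbitrary distributions on a finite set, for example laws with memory on $\mathcal X^n$. Draw $t_a\sim P_a$ and $x\sim P_J$ independently, with $J$ uniform on $\mathcal A$. Let $p^*$ be the Bayes error for predicting $\operatorname{cl}(J)$ from $x$ when $P$ is known.

We idealize the unlabeled data by giving the classifier the $k$ laws as a list $Q_1,\dots,Q_k$ in an unknown order. The classifier draws a permutation $\pi'$ and an index $a'$ with probability proportional to

$$Q_{\pi'(a')}(x)\prod_bQ_{\pi'(b)}(t_b),$$

and outputs $\operatorname{cl}(a')$.

**Theorem 6.** *This classifier has $P_{\rm e}\le4p^*$, for every $k$, all laws $P_a$ and every class map.*

**Proof.** The law of $a'$ does not depend on the order of the list, so take $Q_b=P_b$. The selection rule also commutes with reordering the labeled sequences. We may therefore shuffle them by an independent uniform permutation $\pi$, so that $t_b\sim P_{\pi(b)}$. With $a=\pi^{-1}(J)$, we have

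$$P_{\rm e}=\Pr\{\operatorname{cl}(\pi(a'))\ne\operatorname{cl}(\pi(a))\}.$$

The pair $(\pi,a)$ is uniform, and $(\pi',a')$ is a fresh draw from its posterior given $(x,t)$. Hence $(\pi',a',x,t)$ has the same law as $(\pi,a,x,t)$.

Also, $x$ is independent of $(\pi,t)$. The law of $a'$ given $(\pi,t)$ therefore equals its law given $t$. This in turn equals the law of $a$ given $t$, which is uniform.

Let $f$ be the Bayes rule for known $P$, and consider the five labels

$$\operatorname{cl}(\pi(a)),\quad f(x),\quad\operatorname{cl}(\pi'(a')),\quad f(t_{a'}),\quad\operatorname{cl}(\pi(a')).$$

Each adjacent pair disagrees with probability $p^*$. For the first pair, this is the definition of $p^*$. For the next two, it follows from the equality in law. For the last, it holds because $a'$ is uniform and independent of $(\pi,t)$. The union bound gives the claim. ∎

## 5. Numerical Calculation

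We use the example of [4, Section 5.1] with $\gamma=2$. Class 1 has Bernoulli parameters $0.389$, $0.322$ and $0.256$. Class 2 has parameters $0.301$, $0.244$ and $0.223$, with weights $1/3$, $1/6$ and $1/2$. The table lists $10^4\,\hat\lambda(\epsilon)$.

| Range of $\epsilon$ | $M=0$ | $M\to\infty$ | Known sources |
|---|---|---|---|
| $[0,1/6)$ | 2.56 | 3.82 | 3.82 |
| $[1/6,1/2)$ | 6.84 | 10.2 | 10.2 |
| $[1/2,1)$ | 19.8 | 27.6 | 29.5 |

The loss disappears in the first two rows. In the last row, the cycle term of (6) is active. The cheapest explanation attributes the test sequence to $\mathrm{Bern}(0.244)$ and exchanges the label of that distribution with the label of $\mathrm{Bern}(0.256)$. Thus Corollary 2(i) does not extend to every $\epsilon$ when class 2 has several subclasses.

The gain is larger for well-separated sources. For $\mathrm{Bern}(p)$ against $\mathrm{Bern}(1-p)$ with $\gamma=1$ and $p=0.01$, the exponent rises from $1.27$ at $M=0$ to $4.50$ as $M\to\infty$. The ratio of the two exponents tends to infinity as $p\to0$.

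## 6. Conclusions

For a fixed number of distinct, strictly positive memoryless subclasses, we determined the first- and second-order exponents of classification with unlabeled sequences. One labeled sequence per subclass, as long as the test sequence, suffices to match the known-source exponent at vanishing type-II error once $M\to\infty$. It matches the whole trade-off of exponents once $M/n\to\infty$. No smaller training ratio does so for all sources.

Our results assume that every unlabeled sequence comes from one of the labeled subclasses, and we have not treated additional unknown subclasses. Two further questions remain open: the best exponent in Theorem 5 when $2\gamma B<C$ and a class has several subclasses, and the best constant in Theorem 6.

## Appendix A

**Proof of Lemma 1.** Let $p$ be the smallest entry of the $P_a$, let $\mu_*=\min_a\mu_a$, and let $\omega=\min_{a\ne b}\|P_a-P_b\|$. Take $\delta<\omega/4$ so small that $D(q\|R)\le\omega^2/16$ whenever $q$ and $R$ are within $\delta$ of the same $P_a$. Choose $0<\eta\le\delta/2$ with

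$$\eta^2/p+\eta\log(1/p)\le\mu_*\delta^2/32.$$

Call $y_m$ *good* if $\|q_{y_m}-P_{\sigma_m}\|\le\eta$, and *bad* otherwise. Define

$$\hat W=\prod_a(M_a/M)^{M_a}\prod_m\hat P_{\sigma_m}(y_m).$$

This is one term in the expansion of a mixture likelihood, so $\hat W\le\max_{P',\mu'}W_{P',\mu'}(y)$.

*(i)* The probability that a given sequence is bad tends to zero. By Hoeffding's inequality, the following event has probability at least $1-e^{-cM}$ for some $c>0$ and large $n$: at most $\eta M$ sequences are bad, and each label has at least $\mu_*M/2$ good sequences. We work on this event.

The divergence $D(q_{y_m}\|P_{\sigma_m})$ is at most $\eta^2/p$ for a good sequence and at most $\log(1/p)$ for any sequence. Therefore

$$\hat W\ge k^{-M}\prod_mP_{\sigma_m}(y_m)\ge Q(y)\exp\{-M\log k-nM\mu_*\delta^2/32\}.$$

Let $\tilde P\notin\bigcup_\pi\mathcal N_\pi$. The $k$ balls of radius $\delta$ about the $P_a$ are disjoint. If each contained some $\tilde P_b$, then $\tilde P$ would lie in some $\mathcal N_\pi$. Hence one ball, say the one about $P_a$, contains none.

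Every good sequence with label $a$ then has $D(q_{y_m}\|\tilde P_b)\ge\delta^2/8$ for all $b$. For every $\tilde\mu$ and large $n$, it follows that

$$W_{\tilde P,\tilde\mu}(y)\le Q(y)e^{-nM\mu_*\delta^2/16}\le\hat We^{-nM\mu_*\delta^2/64}.\tag{A1}$$

This proves (i), after decreasing $c$ if necessary.

*(ii)* A sequence is bad with exponentially small probability, and $\log M=o(n)$. Hence, with probability tending to one, the event in (i) holds and all sequences are good.

Let $\tilde P\in\mathcal N_\pi$ and $a_m=\pi^{-1}(\sigma_m)$. Then $D(q_{y_m}\|\tilde P_{a_m})\le\omega^2/16$. For $b\ne a_m$, Pinsker's inequality gives $D(q_{y_m}\|\tilde P_b)\ge\omega^2/8$. With $\zeta=e^{-n\omega^2/16}$, we obtain

$$\prod_m\tilde\mu_{a_m}\tilde P_{a_m}(y_m)\le W_{\tilde P,\tilde\mu}(y)\le\prod_m(\tilde\mu_{a_m}+\zeta)\tilde P_{a_m}(y_m).$$

The numbers $\tilde\mu_a+\zeta$ sum to $1+k\zeta$. Maximizing over $\tilde\mu$ therefore gives

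$$0\le\log\frac{\max_{\tilde\mu}W_{\tilde P,\tilde\mu}(y)}{\hat W}+n\sum_aM_{\pi(a)}D(\hat P_{\pi(a)}\|\tilde P_a)\le Mk\zeta.\tag{A2}$$

By (A1) and (A2), the overall maximum likelihood lies between $\hat W$ and $\hat We^{Mk\zeta}$. Since $Mk\zeta\to0$, part (ii) follows. ∎

## Appendix B

**Proof of Theorem 3.** Condition on $J$, and also on $\sigma$ if $M$ is fixed. Write $\Lambda^e$ for the cost of explanation $e$.

For fixed $M$, differentiate (8) using the weighted means from (1). At the true distributions, the derivative of $H_e/n$ with respect to the type of sequence $h$, in a direction $u$ with $\sum_\alpha u(\alpha)=0$, is

$$g_h\sum_\alpha u(\alpha)\log\frac{A_h(\alpha)}{\tilde A_h^e(\alpha)}.$$

For growing $M$, the first two terms of (9), divided by $n$, have a derivative of the same form. Replacing $N$ by $\gamma n$ changes $H_e$ by $O_p(1)$.

The types are independent. The multivariate central limit theorem and the delta method show that $(H_e-n\Lambda^e)/\sqrt n$ converges in law, jointly in $e$. The limit is $Z_e$ for fixed $M$. By (9), it is $Z_e-\chi_e/\kappa$ for growing $M$.

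For $\kappa=0$, this uses $\chi_e>0$. If $\chi_e$ were zero, then (10) would give $P_a=P_{\pi(a)}$ for all $a\ne i$. Then $\pi$ would be the identity, and the term $a=i$ would give $P_j=P_i$, contrary to regularity.

There are finitely many explanations, and those outside $\mathcal E^*$ exceed the minimum by order $n$. Thus $(G-n\lambda)/\sqrt n$ converges to $-\infty$ if $\Lambda<\lambda$, to $Z^*$ if $\Lambda=\lambda$, and to $+\infty$ if $\Lambda>\lambda$. Average over the conditioning variables and apply Corollary 1. ∎

## Appendix C

**Proof of Theorem 5.**

### Appendix C.1. Achievability Part

Call the type of an unlabeled sequence *heavy* if at least $M/\sqrt\ell$ of the $M$ types lie within $1/\log\ell$ of it. Divide the set of heavy types into $k$ nonempty parts, so as to maximize the smallest distance between different parts. If this is impossible, the classifier answers arbitrarily.

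**Lemma A1.** *For every sufficiently small $\delta>0$, there is $c>0$ such that the following holds for large $n$ with probability at least $1-e^{-cM}$. The parts can be numbered $\hat\Theta_a$ so that each is within Hausdorff distance $\delta$ of $\Theta_a$.*

**Proof.** Put $\Theta=\bigcup_a\Theta_a$. A given type is farther than $\delta/2$ from $\Theta$ with probability at most $p_\ell=(\ell+1)^de^{-\ell\delta^2/8}$. For large $\ell$, the probability that at least $M/\sqrt\ell$ types are this far is at most $2^Mp_\ell^{M/\sqrt\ell}\le e^{-M}$. Outside this event, every heavy type is within $\delta$ of $\Theta$.

Next, fix a finite $\delta/2$-net in $\Theta$. The ball of radius $\delta/4$ about each net point has positive mixing mass. Hence, for some $c'>0$, every ball of radius $\delta/2$ about a net point contains at least $c'M$ types, except with probability exponentially small in $M$. The simplex can be divided into $O((\log\ell)^d)$ cells of diameter at most $1/\log\ell$. By the pigeonhole principle, each of these balls contains a heavy type for large $\ell$. Thus every point of $\Theta$ is within $\delta$ of a heavy type.

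Take $6\delta$ smaller than the distance between any two supports. Let $\hat\Theta_a$ be the set of heavy types within $\delta$ of $\Theta_a$. These sets are more than $4\delta$ apart.

Any other division into $k$ parts splits some $\hat\Theta_a$ into two nonempty sets lying in different parts. Their closed $\delta$-neighborhoods cover $\Theta_a$, and both meet it. Since $\Theta_a$ is connected, the neighborhoods intersect, so the two sets are at most $2\delta$ apart. The rule therefore selects the sets $\hat\Theta_a$. ∎

Put $D_a(q)=\min_{\theta\in\Theta_a}D(q\|\theta)$, and define $\hat D_a$ in the same way from $\hat\Theta_a$. The classifier computes

$$\hat b=\arg\min_b\hat D_b(q_x),\qquad\hat\pi=\arg\min_\pi\sum_a\hat D_{\pi(a)}(q_{t_a}),$$

and outputs $\operatorname{cl}(\hat\pi^{-1}(\hat b))$. Apart from ties, which may be broken arbitrarily, this does not depend on how the parts are numbered.

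Fix $\eta>0$. The supports are compact and interior to the simplex. For small $\delta$, the event of Lemma A1 therefore implies $|\hat D_a-D_a|\le\eta$ everywhere. Its complement is negligible because $M/n\to\infty$.

Under subclass $a$, a sequence of length $m$ has type $q$ with probability at most $e^{-mD_a(q)}$. If the test subclass is $j$, an error requires one of two events.

First, $\operatorname{cl}(\hat b)\ne\operatorname{cl}(j)$. In this case,

$$D_j(q_x)\ge\max\{D_j(q_x),D_{\hat b}(q_x)\}-2\eta\ge C-2\eta.$$

This has probability at most $(n+1)^de^{-n(C-2\eta)}$.

Second, $\hat\pi$ sends some index to another class. A cycle that leaves a class must return to it, so at least two indices change class. Comparing $\hat\pi$ with the identity gives

$$\sum_aD_a(q_{t_a})\ge\frac12\sum_a\big[D_a(q_{t_a})+D_{\hat\pi(a)}(q_{t_a})\big]-k\eta\ge2B-k\eta.$$

This has probability at most $(N+1)^{kd}e^{-N(2B-k\eta)}$. Letting $\eta\to0$ proves (i).

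### Appendix C.2. Converse Part

Chernoff's theorem [19] states that

$$\sum_{x\in\mathcal X^m}\min\{\theta(x),\theta'(x)\}=e^{-mC(\theta,\theta')+o(m)}.$$

Fix $\theta\in\Theta_a$ and $\eta>0$. The distributions that are at least $e^{-\eta}\theta$ in every coordinate form a neighborhood of $\theta$, which has positive $\nu_a$-mass. Hence the length-$m$ law of subclass $a$ is at least a positive constant times $e^{-m\eta}\theta(\cdot)$.

For (ii), take $\theta\in\Theta_a$ and $\theta'\in\Theta_b$ that attain $C$. The law of $(t,y)$ does not depend on the test subclass. Therefore $P_{\rm e}$ is at least a constant times

$$e^{-n\eta}\sum_x\min\{\theta(x),\theta'(x)\}=e^{-n(C+\eta)+o(n)}.$$

Letting $\eta\to0$ proves (ii).

For (iii), take $\theta\in\Theta_a$ and $\theta'\in\Theta_b$ that attain $B$. Compare the original source with test subclass $a$ and the exchanged source with test subclass $b$. The correct answers differ, while only the law of $(t_a,t_b)$ changes. Up to a constant times $e^{-2N\eta}$, its two laws dominate the memoryless laws generated by $\theta\otimes\theta'$ and $\theta'\otimes\theta$.

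The concave function that defines the Chernoff distance of this pair is symmetric about $\rho=1/2$, so that distance is $2B$. The sum of the two error probabilities is thus at least $e^{-2N(B+\eta)+o(n)}$. Letting $\eta\to0$ and using (ii) proves (iii). ∎
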